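# Newsvendor Problems with Demand Shocks and Censored Demand: Tight Bounds on the Cost per Shock

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller who runs out of stock does not see how much demand was missed, so a large demand shock can look like a small fluctuation. O'Neil, Zhao, Sun, and Wei (2016) gave a newsvendor algorithm whose mismatch cost over $T$ periods is at most $1+\epsilon$ times that of the best order sequence with $k$ constant pieces, plus a term of order $(k/\epsilon)\ln(T/k)$. It requires uncensored demand. We give a randomized algorithm that observes only sales and, in expectation, reduces the additive term to order

$$k\left(\frac1\epsilon+\frac{\ln(T/k)}{\ln\big(2+\epsilon\ln(T/k)\big)}\right),\qquad 0<\epsilon\le1 .$$

Demands are arbitrary numbers in a known range, fixed in advance, and orders are real-valued. For $k\ge2$ and $T\ge k/\epsilon^2$, we prove that this order is optimal among algorithms that observe only sales. Under the same conditions, the optimal order for deterministic algorithms is $(k/\epsilon)\ln(1+\epsilon^2T/k)$. The constants depend on the unit costs and the demand range.

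*Subject Areas: Censored Demand, Demand Shocks, Machine Learning Algorithm, Newsvendor Problem, and Regret Bounds.*

## INTRODUCTION AND MOTIVATION

A seller of perishable goods must commit to an order before demand is known. When demand is steady, a well-chosen order leaves little waste and few lost sales. When demand jumps, the order must follow quickly. Censoring puts these goals in conflict. The only way to measure a jump is to order more, and doing so after every stockout is expensive compared with the small cost of steady demand.

O'Neil et al. (2016) proposed a guarantee that captures both goals. Their Theorem 2 bounds the cost of their algorithm, WMNS–DSE, by a multiple of the cost $L_k^*$ of a clairvoyant seller who may change the order $k-1$ times, plus an additive term. With $K$ simulated experts and the multiple set to $1+\epsilon$, that term has order $(k/\epsilon)\ln(K/\epsilon)+T/K$. Over long horizons, the best $K$ gives order $(k/\epsilon)\ln(T/k)$. They assume that demand is fully observed and name censored demand as a direction for future work.

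In this article, we lower the additive term and remove the need to observe lost sales. Our algorithm is called Recentered Ladders with Probes (RLP). In its bound, $1/\epsilon$ and the logarithm are added rather than multiplied. For fixed $\epsilon$, the cost per shock also falls from order $\ln(T/k)$ to order $\ln(T/k)/\ln\ln(T/k)$. The analysis covers every interval of periods, and it covers benchmarks that drift as well as jump.

For $k\ge2$ and $T\ge k/\epsilon^2$, we then show that no algorithm using only sales improves on RLP by more than a constant factor, and that deterministic algorithms cannot attain its rate. RLP's guarantee holds in expectation, for demands that do not react to its random choices. Its constants are large, and we report no experiments.

## LITERATURE REVIEW

We first review the newsvendor literature and then the learning results closest to ours.

### Newsvendor Problem with Censored or Changing Demand

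Huh and Rusmevichientong (2009) use the fact that sales reveal a subgradient of the newsvendor cost. Zhang, Vovk, and Zhang (2014) compete with switching order sequences without statistical assumptions. Lugosi, Markakis, and Neu (2017) treat switching benchmarks under censoring. Ichikawa, Takemura, and Matsuoka (2026) and Amiri, Sinclair, and Udenio (2026) study nonstationary systems with inventory carry-over. The worst-case regret bounds in this literature grow as a power of $T$. We seek bounds that stay small when the benchmark's own cost is small.

### Machine Learning and Small-Loss Bounds

Online gradient descent (Zinkevich, 2003) and its adaptive versions give regret $O(\sqrt{kT})$ against $k$ pieces. Pasteris, Hicks, Mavroudis, and Herbster (2024) refine this to the sum of the square roots of the piece lengths.

Bounds in terms of the benchmark's cost are called small-loss bounds. With subgradient feedback and a *fixed* benchmark, Paes Leme, Podimata, and Schneider (2022) obtain one with an additive term logarithmic in $T$. Sakaue (2026) removes the logarithm, which gives the additive term $O(1/\epsilon)$ in our problem when $k=1$.

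For general $k$, the closest result we know is Theorem 1 of Zhang, Wang, Tu, and Zhou (2019), a second-order bound on every interval. Applied to our problem, it gives the additive term $O((k/\epsilon)\ln^2T)$ from sales alone. These three small-loss methods are deterministic, so our Theorem 3 limits every deterministic refinement of them.

Several of our tools are borrowed:

- Splitting the newsvendor cost into binary decisions, one per inventory level, is standard (see Ehm, Gneiting, Jordan, & Krüger, 2016).
- Our analyses of projected updates follow Zinkevich (2003) and Herbster and Warmuth (2001).
- Restarting at the previous block's average appears in Hazan and Kale (2014).
- Paes Leme, Sivan, Teng, and Worah (2021) use random checking periods to follow a moving valuation.
- Our deterministic lower bound draws on the betting view of online learning (e.g., Orabona & Pál, 2016).

To our knowledge, the probe schedule and both optimal rates are new.

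## ALGORITHM DESCRIPTION AND THEORETICAL BOUNDS

Let $b>0$ and $h>0$ be the per-item underage and overage costs, and let demand lie in a known range $[m,M]$. We rescale so that $[m,M]=[0,1]$ and $b+h=1$. Then $b$ is the critical fractile. To restore units, multiply all costs by the original value of $(b+h)(M-m)$. Constants in $O$, $\Omega$, and $\Theta$ depend only on $b$.

The mismatch cost, called absolute regret by O'Neil et al. (2016), is

$$\ell(q,d)=b(d-q)_++h(q-d)_+=bd+hq-\min\{q,d\}. \tag{1}$$

The demands $d_1,\dots,d_T$ are fixed in advance. In period $t$, the seller orders $q_t\in[0,1]$ and observes only $\min\{q_t,d_t\}$.

RLP takes two inputs: $\epsilon\in(0,1]$ and an integer $H\ge2\kappa/\epsilon$. Table 1 defines $\kappa$ and the other notation.

**Table 1:** Major notation.

| Symbol | Meaning |
|---|---|
| $\mu=\min\{b,h\}$, $\ g=\lceil2/h\rceil$, $\ \kappa=30240\,g^3/(b\mu)$ | Cost constants |
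| $R=\epsilon H/\kappa\ge2$ | Growth factor of a successful probe |
| $y_i=R^{(i-H)/g}$, $\ \delta=y_0$ | Probe sizes and their floor |
| $\theta=\epsilon\mu/216=140g^3R/(bH)$ | Overhead rate |
| $N=\lceil H/\theta\rceil$ | Block length |
| $u_t\in[0,1]$ | Benchmark order |
| $P(I)=\sum_{t:\,t,t+1\in I}\lvert u_{t+1}-u_t\rvert$ | Benchmark movement in interval $I$ |

The basic component is a *ladder*. A ladder of length $X$ keeps a weight $w_t(x)\in[0,1]$ for each level $x\in(0,X]$ and outputs $o_t=\int_0^Xw_t(x)\,dx$. Given a demand $f_t\ge0$, it forms the labels

$$\hat\xi_t(x)=\begin{cases}b&\text{if }f_t\ge\min\{x,o_t\},\\-h&\text{otherwise.}\end{cases}$$

It then sets $w_{t+1}(x)$ to $w_t(x)+\hat\xi_t(x)/H$, clipped to $[0,1]$. There is one exception: an increase is skipped unless level $x$ is *enabled* in period $t$.

**Algorithm 1.** RLP

Divide time into blocks of $N$ periods, the last possibly shorter.

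Step 1. **Initialize the block.** Let the center $c$ be the average order of the previous block, or $0$ in the first block. Create:

- a lower ladder of length $c$, with all weights $1$ and all levels always enabled;
- an upper ladder of length $1-c$, with all weights $0$ and no credits at any level;
- an empty list of cells, whose positions are numbered $1,2,\dots$ from the bottom.

Repeat Steps 2 and 3 for each period $t$ of the block.

Step 2. **Choose the order.** Let $r_t$ and $a_t$ be the outputs of the lower and upper ladders. Let $z_t=y_i$, where $i$ is the highest position of a marked cell, or $z_t=0$ if no cell is marked. Give $8gH$ credits to each upper level $x\le z_t$. Each upper level that holds a credit spends one and is enabled for this period. Order

$$q_t=\min\{1,\ r_t+\max\{a_t,z_t\}\}.$$

Step 3. **Observe sales and update.** Update the lower ladder with demand $d_t$ and the upper ladder with demand $e_t=(d_t-r_t)_+$. The cell at position $i$ *fails* if $y_i>e_t$. Delete the $g+1$ lowest failing cells, or all failing cells if there are fewer. Insert $g$ new cells at the bottom, mark each independently with probability $1/H$, and renumber the positions.

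Sales suffice to run Step 3, because the seller needs to store only the positions of marked cells. If $d_t<q_t$ or $q_t=1$, sales reveal $d_t$, which determines all labels and the fate of each marked cell. Otherwise $d_t\ge r_t+\max\{a_t,z_t\}$. In that case every label is $b$ and every marked cell moves up $g$ positions. The weights and credits are step functions with $O(N)$ pieces, so they can be stored exactly.

### Shifting Target/Demand Shocks

Our first result applies to any interval and any benchmark. The benchmark may depend on all the demands, but not on the random marks.

**Theorem 1:** For every demand sequence in $[0,1]$, every interval $I$ of periods, and every benchmark $(u_t)_{t\in I}$, RLP satisfies

$$\mathbb E\sum_{t\in I}\ell(q_t,d_t)\le(1+\epsilon)\sum_{t\in I}\ell(u_t,d_t)+333H\big(1+P(I)\big)+\epsilon\delta|I|, \tag{2}$$

where $\delta=(\epsilon H/\kappa)^{-H/g}$.

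The proof is in Appendix C. Each shock is charged in proportion to its size, and the last term decays faster than exponentially in $H$.

### Probes and Ladders

A marked cell is a probe: extra stock that grows by the factor $R$ whenever it sells out. Many probes could catch up with one another and then overshoot together. The list prevents this by keeping one cell in each position. At the same time, a period deletes at most $g+1$ cells, so cells keep flowing up to any level that demand reaches often.

Once the history before a block is fixed, $c$, $r_t$, $e_t$, and the movements of all cells in that block are deterministic. Only the marks are random. Expectations in the next two lemmas are conditional on that history.

**Lemma 1:** In any block $B$:

(i) $\displaystyle\mathbb E\sum_{t\in B}z_t\le\frac{4g^2R}{H}\sum_{t\in B}(e_t+\delta)$.

(ii) Fix an upper level $x$ and a period $s\in B$. Let $D$ be the maximum of $0$ and the sums $\sum_{t=s}^{s'}(\mathbf 1\{e_t\ge x\}-h)$, over periods $s'\ge s$ of $B$ in which $x$ is not enabled. Then $\mathbb ED\le69H$.

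Part (i) bounds the cost of probing. Part (ii) bounds the profit missed while a level waits to be enabled. The proof is in Appendix A. Together they give the following bound, proved in Appendix B.

**Lemma 2:** Let $J$ be an interval inside a block $B$, with first period $s$. Put $\Delta=|u_s-c|$ if $s$ is the first period of $B$, and $\Delta=1$ otherwise. Then

$$\mathbb E\sum_{t\in J}\big[\ell(q_t,d_t)-\ell(u_t,d_t)\big]\le\theta\sum_{t\in B}\big(|d_t-c|+\delta\big)+70H\big(\Delta+P(J)\big). \tag{3}$$

Recentering converts the distances from $c$ in (3) into a small fraction of the costs of RLP and the benchmark, plus a movement charge. This yields Theorem 1.

### RLP Regret Bounds

We use the benchmark of O'Neil et al. (2016).

**Definition 1:** SSTOPT knows all demands and uses the cheapest order sequence with at most $k$ constant pieces. Its total cost is $L_k^*$.

**Theorem 2:** Let $0<\epsilon\le1$ and $1\le k\le T$, and put

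$$\lambda=\ln\frac Tk,\qquad\Lambda=\frac1\epsilon+\frac{\lambda}{\ln(2+\epsilon\lambda)},\qquad H=\lceil4\kappa\Lambda\rceil .$$

For every demand sequence in $[0,1]$, RLP satisfies

$$\mathbb E\sum_{t=1}^T\ell(q_t,d_t)\le(1+\epsilon)L_k^*+334\,kH=(1+\epsilon)L_k^*+O(k\Lambda).$$

The proof is in Appendix C. We note three consequences.

First, suppose demand is random, is independent of the marks, and changes distribution at most $k-1$ times. The policy PERFECT, which orders the true critical fractile, then has at most $k$ pieces. The bound therefore also holds in expectation against PERFECT.

Second, $k$ need not be known. Tuning $H$ with $\lambda=\ln T$ gives the bound, with that value of $\lambda$, for all $k$ at once.

Third, suppose a positive bound $L\ge L_k^*$ is known. Taking $\epsilon=\min\{1,\sqrt{k/L}\}$ gives expected regret $O(\sqrt{kL}+k+k\ln(T/k))$ against SSTOPT. The choice $L=T$ recovers $O(\sqrt{kT})$.

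## WORST-CASE DEMAND DESIGN AND RESULTS

We now compare RLP with all algorithms that have the same information.

**Definition 2:** Let

$$A_{\rm rand}=\inf\ \sup_{d_1,\dots,d_T\in[0,1]}\Big[\mathbb E\sum_{t=1}^T\ell(q_t,d_t)-(1+\epsilon)L_k^*\Big],$$

where the infimum is over randomized algorithms that know $\epsilon,k,T$ and observe only sales. Define $A_{\rm det}$ in the same way for deterministic algorithms.

**Theorem 3:** If $0<\epsilon\le1$, $k\ge2$, and $T\ge k/\epsilon^2$, then

$$A_{\rm rand}=\Theta(k\Lambda),\qquad A_{\rm det}=\Theta\left(\frac k\epsilon\ln\Big(1+\frac{\epsilon^2T}{k}\Big)\right).$$

The proof is in Appendix D. Against a deterministic seller, demand can equal the order exactly, so a false alarm produces the same sales as a real shock. Against a randomized seller, false alarms must be prepared at many scales in advance, which raises the benchmark's cost.

For example, take $\epsilon=1/\lambda$ with $\lambda$ large. The optimal cost per shock is then of order $\lambda$ with randomization and $\lambda^2$ without it.

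## CONCLUDING REMARKS

For demands fixed in advance, the demand-shock guarantee of O'Neil et al. (2016) can be strengthened in order, in expectation, using sales data alone. In the range covered by Theorem 3, the new rate is the best possible for such data.

Our horizon-dependent lower bounds rely on censoring, and we make no optimality claim for fully observed demand. Sharp constants, automatic tuning of $\epsilon$, and inventory carry-over remain to be studied.

## SUPPORTING INFORMATION

### Appendix A: Proof of Lemma 1

**Part (i).** Put $\sigma=R^{-1/g}$. Since $R\ge2$, we have $1-\sigma\ge1-2^{-1/g}\ge1/(2g)$.

Let $F_t$ be the number of cells in period $t$, and let $\bar y_t=y_{F_t}$. In the first period of $B$, $\bar y_t=\delta$. If at least $g+1$ cells fail, then $\bar y_{t+1}=\sigma\bar y_t$. Otherwise $F_{t+1}=F'+g$, where $F'$ counts the cells that did not fail. In that case $y_{F'}\le\max\{e_t,\delta\}$, so $\bar y_{t+1}\le R(e_t+\delta)$. Summing over the block gives

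$$(1-\sigma)\sum_B\bar y_t\le R\sum_B(e_t+\delta),$$

where the last term on the right absorbs the initial value $\delta$. Also,

$$\mathbb Ez_t\le\frac1H\sum_{i=1}^{F_t}y_i\le\frac{2g\,\bar y_t}{H}.$$

These two inequalities prove (i).

**Part (ii).** Call $n\ge0$ *favorable* if $s+n\in B$ and at most $bn$ of the periods $s,\dots,s+n-1$ have $e_t<x$. Let $n^*$ be the largest favorable $n$ for which $x$ is not enabled in period $s+n$, or $0$ if there is none. The sum ending at $s'=s+n$ is at most $1$ when $n$ is not favorable, and it is always at most $n+1$. Hence $D\le n^*+1$.

Call position $i$ *high* if $y_i\ge x$, and *low* otherwise. Fewer than $H$ positions are low, because $y_H=1$. Let $S_n$ be the set of cells that are inserted in period $s$ or later and occupy a high position in some period up to $s+n$. These sets increase with $n$ and do not depend on the marks.

Let $n$ be favorable. Periods $s,\dots,s+n-1$ insert $gn$ cells. A cell in a low position can fail only when $e_t<x$, so these periods delete at most $(g+1)bn$ cells from low positions. Fewer than $H$ cells are low in period $s+n$. Every other inserted cell belongs to $S_n$. Thus

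$$|S_n|\ge gn-(g+1)bn-H=\big((g+1)h-1\big)n-H\ge n-H. \tag{4}$$

Let $\chi_n$ count the marked cells of $S_n$. A cell that is high for the first time occupies one of the $g$ lowest high positions. Level $x$ therefore receives credits in at least $\chi_n/g$ of the periods $s+1,\dots,s+n$, for a total of at least $8H\chi_n$ credits. If $x$ is not enabled in period $s+n$, all of these have been spent, at one per period. Hence

$$\chi_n\le n/(8H). \tag{5}$$

Fix an integer $j$ with $2^j\ge2H$. If $[2^j,2^{j+1})$ contains a favorable number, let $n_j$ be the least one. If $n^*$ lies in this range, (5) gives $\chi_{n_j}\le\chi_{n^*}\le2^j/(4H)$.

By (4), $\chi_{n_j}$ is binomial with mean at least $2^j/(2H)$. By the Chernoff bound, a binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. Therefore

$$\mathbb En^*\le4H+\sum_j2^{j+1}e^{-2^j/(16H)}\le4H+4\int_0^\infty e^{-v/(16H)}\,dv=68H .$$

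It follows that $\mathbb ED\le69H$. ∎

### Appendix B: Proof of Lemma 2

**Separating the ladders.** Put $u_t^-=\min\{u_t,c\}$ and $u_t^+=(u_t-c)_+$. We claim that

$$\ell(q_t,d_t)-\ell(u_t,d_t)\le z_t+\big[\ell(a_t,e_t)-\ell(u_t^+,e_t)\big]+\big[\ell(r_t,d_t)-\ell(u_t^-,d_t)\big]. \tag{6}$$

Since $0\le q_t-r_t-a_t\le z_t$, we have $\ell(q_t,d_t)\le\ell(r_t+a_t,d_t)+z_t$. For $v\ge0$ we have $\min\{r_t+v,d_t\}=\min\{r_t,d_t\}+\min\{v,e_t\}$, so (1) gives

$$\ell(r_t+a_t,d_t)-\ell(r_t+u_t^+,d_t)=\ell(a_t,e_t)-\ell(u_t^+,e_t).$$

Finally,

$$\ell(r_t+u_t^+,d_t)-\ell(u_t,d_t)\le\ell(r_t,d_t)-\ell(u_t^-,d_t).$$

This is an equality when $u_t\le c$. When $u_t>c$, it follows from convexity and $r_t\le c$. Adding the three relations proves (6).

**Separating the levels.** Consider either ladder, with output $o_t$, demand $f_t$, and benchmark $v_t$ equal to $u_t^-$ or $u_t^+$. Put $\xi_t(x)=\mathbf 1\{f_t\ge x\}-h$, so that $\xi_t\le\hat\xi_t$. Then

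$$\min\{o_t,f_t\}-ho_t\ge\int_0^Xw_t\hat\xi_t\,dx .$$

Equality holds if $f_t\ge o_t$. Otherwise the inequality reduces to $f_t\ge\int_0^{f_t}w_t\,dx$. With $\omega_t(x)=\mathbf 1\{x\le v_t\}$, equation (1) now yields

$$\ell(o_t,f_t)-\ell(v_t,f_t)\le\int_0^X\big(\omega_t\xi_t-w_t\hat\xi_t\big)\,dx. \tag{7}$$

Fix a level $x$ and $\omega\in\{0,1\}$. If $\omega=0$ or $x$ is enabled, then

$$(\omega-w_t)\hat\xi_t\le\frac H2\big[(\omega-w_t)^2-(\omega-w_{t+1})^2\big]+|w_{t+1}-w_t|. \tag{8}$$

To see this, note that a clipped update satisfies $(\omega-w_{t+1})\hat\xi_t\le H(w_{t+1}-w_t)(\omega-w_{t+1})$. The right side is at most the first term on the right of (8), and $|\hat\xi_t|\le1$ accounts for the second. If an increase is skipped and $\omega=0$, the left side of (8) is nonpositive and the right side is zero.

**Charging the runs.** Split $J$ into maximal runs on which $\omega_t(x)$ is constant. On each run, the sum of the integrand in (7) is at most the variation of the weight plus a charge, as follows.

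- In the lower ladder, or when $\omega=0$, summing (8) gives a charge of at most $H/2$. The charge is zero if the run starts with $w=\omega$.
- In the upper ladder with $\omega=1$, cut the run after its last period in which $x$ is not enabled, if there is one. Before the cut, $\sum\xi_t\le D$, with $D$ measured from the start of the run, and (8) with $\omega=0$ bounds $-\sum w_t\hat\xi_t$. On the rest of the run, use (8) with $\omega=1$. The charge is at most $D+H$, whose mean is at most $70H$ by Lemma 1.

Integrated over the levels of both ladders, the number of runs after the first equals

$$\sum_{t:\,t,t+1\in J}\big(|u^-_{t+1}-u^-_t|+|u^+_{t+1}-u^+_t|\big)=P(J).$$

The levels whose first run is charged have total measure at most $\Delta$. The expected charges therefore total at most $70H(\Delta+P(J))$.

**Bounding the variation.** Let $\nu(x)$ count the periods of $B$ with $d_t<x$, so that $\int_0^c\nu\,dx=\sum_B(c-d_t)_+$. A lower weight starts at $1$ and decreases only in these periods. Its variation over $B$ is thus at most $2\nu(x)/H$. Summing (8) over $B$ with $\omega=1$ gives

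$$b\sum_B(1-w_t)-\nu(x)\le\sum_B(1-w_t)\hat\xi_t\le2\nu(x)/H\le\nu(x).$$

Integrating over $x$ gives $\sum_B(c-r_t)\le(2/b)\sum_B(c-d_t)_+$. Since $e_t\le(d_t-c)_++c-r_t$,

$$\sum_Be_t\le\frac2b\sum_B|d_t-c|. \tag{9}$$

An upper weight starts at $0$ and increases by at most $1/H$ per credit. The variation of the upper weights, integrated over levels, is therefore at most $16g\sum_Bz_t$.

By Lemma 1 and (9), the two variations and the terms $z_t$ in (6) have expected total at most

$$\left(\frac2H+17g\cdot\frac{4g^2R}{H}\cdot\frac2b\right)\sum_B\big(|d_t-c|+\delta\big).$$

The coefficient is at most $140g^3R/(bH)=\theta$. ∎

### Appendix C: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** We use only (3), the choice of centers, $\theta=\epsilon\mu/216$, $\delta\le1$, and $H\le\theta N\le2H$.

Call a block *regular* if it and its predecessor are full blocks contained in $I$. At most three other blocks meet $I$. By (3), each of those contributes at most $74H+70H\,P(B\cap I)$ to the expected regret.

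Let $B$ be regular, with predecessor $B'$. Because $c$ is the average order in $B'$, every $t\in B$ satisfies

$$|u_t-c|\le\rho:=\frac1N\sum_{s\in B'}|q_s-u_s|+P(B'\cup B).$$

By (3), the conditional expected regret on $B$ is at most

$$\theta\sum_B\big(|d_t-u_t|+\delta\big)+(\theta N+70H)\rho+70H\,P(B).$$

The middle term is at most $71\theta\sum_{B'}|q_s-u_s|+72H\,P(B'\cup B)$. The quantities $P(B'\cup B)$ sum to at most $2P(I)$.

Write $L_q=\mathbb E\sum_I\ell(q_t,d_t)$ and $L_u=\sum_I\ell(u_t,d_t)$. Adding over all blocks gives

$$L_q-L_u\le\theta\sum_I|d_t-u_t|+71\theta\,\mathbb E\sum_I|q_t-u_t|+222H\big(1+P(I)\big)+\theta\delta|I| .$$

Since $\ell(q,d)\ge\mu|q-d|$, the first two terms on the right total at most

$$\frac{72\theta}{\mu}(L_q+L_u)=\frac\epsilon3(L_q+L_u).$$

Rearrange, using $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$ and $1/(1-\epsilon/3)\le3/2$. This gives (2). ∎

**Proof of Theorem 2.** Put $v=\epsilon\lambda$. Since $\ln(2+v)\le\sqrt{2+v}$,

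$$R\ge4\epsilon\Lambda\ge\frac{4(1+v)}{\sqrt{2+v}}\ge2\sqrt{2+v}.$$

Thus $H$ is admissible, and $H\ln R\ge2\kappa\lambda\ge g\lambda$. This means $\delta\le k/T$. Apply Theorem 1 to the orders of SSTOPT, whose movement is at most $k-1$. ∎

### Appendix D: Proof of Theorem 3

Theorem 2 gives the upper bound on $A_{\rm rand}$. Below, *excess* means the algorithm's cost minus $1+\epsilon$ times the cost of a benchmark with at most $k$ pieces. Replacing that benchmark by SSTOPT can only increase the excess.

#### D.1. A common lower bound of order $k/\epsilon$

Use $k$ stretches of $n=\max\{1,\lfloor1/(32\epsilon^2)\rfloor\}$ periods, with independent Bernoulli$(h)$ demands. In each stretch, the benchmark uses the better of the orders $0$ and $1$. Afterward it keeps its last order, and demand equals that order.

During the stretches, every order has expected cost $bh$ per period. If $32\epsilon^2>1$, then $n=1$ and the benchmark pays nothing. The expected excess is then at least $kbh=\Omega(k/\epsilon)$.

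Otherwise, let $S$ be a stretch's total demand minus $hn$. The benchmark's expected cost on that stretch is

$$\mathbb E\min\{bhn+bS,\ bhn-hS\}=bhn-\mathbb E|S|/2 .$$

We have $\mathbb ES^2=bhn$ and $\mathbb ES^4\le2bhn^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge bh\sqrt{n/2}.$$

The expected excess per stretch is therefore at least $bh(\sqrt{n/8}-\epsilon n)\ge bh\sqrt{n/32}$. Hence $A_{\rm det}\ge A_{\rm rand}=\Omega(k/\epsilon)$.

#### D.2. Episodes

The next two lower bounds share a construction. Given $1\le n\le T$, put $j=\lfloor k/2\rfloor$ and $W=\lfloor T/n\rfloor$, so that $j/W\le nk/T$.

Play episodes of $n$ periods. Each is independently a *shock* with some probability $p\ge j/W$. The benchmark orders $1$ in shocks and $0$ in other episodes. Stop after the $j$th shock or the $W$th episode, whichever comes first. From then on, the benchmark keeps its last order and demand equals that order, so the remaining excess is nonnegative. The benchmark has at most $2j\le k$ pieces.

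Let $Z$ count the shocks played. If $Z'$ is Binomial$(W,j/W)$, then

$$\mathbb EZ\ge\mathbb E\min\{j,Z'\}=j-\tfrac12\mathbb E|Z'-j|\ge j-\tfrac12\sqrt j\ge j/2. \tag{10}$$

The expected number of episodes played is $\mathbb EZ/p$.

#### D.3. The randomized lower bound

If $\epsilon\lambda<1$, or if $\lambda$ is below a constant, then $\Lambda=O(1/\epsilon)$ and D.1 suffices. Assume therefore that $\epsilon\lambda\ge1$ and that $\lambda$ exceeds a large constant depending on $b$. Put

$$n=\left\lfloor\frac{\lambda}{(8+4\ln(1/h))\ln(2+\epsilon\lambda)}\right\rfloor\ge1,\qquad x_1=\frac{h^n}2,\qquad x_0=x_1e^{-\lambda/4},\qquad p=\frac jW .$$

Episodes are independent and have three types.

- A *shock* has probability $p$. Its demands all equal $1$.
- A *decoy* of scale $x\in[x_0,x_1]$ has probability density $p/(\epsilon\lambda x^2)$. Draw $G$ with $\Pr(G\ge i)=h^i$ for $i\ge0$. The $i$th demand is $xh^{-i}\le1/2$ if $i\le G$, and $0$ otherwise.
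- In all remaining episodes, demand is $0$.

This is a valid distribution. Indeed, $h^{-n}\le e^{\lambda/4}$, so the first two types have total probability at most

$$p(1+1/x_0)\le\lambda e^{-\lambda}(1+2e^{\lambda/2})\le1 .$$

Fix the algorithm's random seed and the history before an episode. We show that the episode's expected excess is at least $pbn/4$. Episodes of the third type contribute a nonnegative amount, and so do shocks.

In a decoy, the excess of a period is $[hq-\min\{q,d\}]-\epsilon bd$. Each demand has mean $x$, so the terms $-\epsilon bd$ contribute

$$-\epsilon bn\int_{x_0}^{x_1}\frac{p\,x}{\epsilon\lambda x^2}\,dx=-\frac{pbn}4. \tag{11}$$

Now condition on $x$ and the earlier demands. If $G<i-1$, the bracket in period $i$ equals $hq\ge0$. If $G\ge i-1$, its conditional mean is $h(q-xh^{-i})_+\ge0$.

Let $\bar q_1,\dots,\bar q_n$ be the orders placed if every period of the episode sells out. If all are below $1/2$, shocks contribute at least $pbn/2$. Together with (11), this proves the claim in that case.

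Otherwise, define

$$s_0=x_0,\qquad s_i=\min\big\{x_1,\max\{s_{i-1},\bar q_ih^i\}\big\},$$

so that $s_n=x_1$. Take a decoy with $s_{i-1}<x<s_i$. With probability $h^{i-1}$ we have $G\ge i-1$. On that event the first $i-1$ periods sell out, and the $i$th order is $\bar q_i$. The bracket in period $i$ therefore has mean at least

$$h^{i}(\bar q_i-xh^{-i})\ge s_i-x .$$

Put $\phi(v)=e^v-1-v$. By Jensen's inequality, the brackets contribute at least

$$\frac p{\epsilon\lambda}\sum_{i=1}^n\int_{s_{i-1}}^{s_i}\frac{s_i-x}{x^2}\,dx=\frac p{\epsilon\lambda}\sum_{i=1}^n\phi\Big(\ln\frac{s_i}{s_{i-1}}\Big)\ge\frac{pn}{\epsilon\lambda}\,\phi\Big(\frac\lambda{4n}\Big).$$

We have $\lambda/(4n)\ge2\ln(2+\epsilon\lambda)$, and $\phi(2\ln v)\ge(v-1)^2$ for $v\ge1$. This contribution is thus at least $pn$, which with (11) again proves the claim.

By (10), the total expected excess is at least $bnj/8$. The demand law does not depend on the algorithm's seed, so some fixed demand sequence has at least this expected excess. Combining this with D.1 gives $A_{\rm rand}=\Omega(k\Lambda)$.

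#### D.4. The deterministic lower bound

Put $U=\epsilon^2T/k$. By D.1, we may assume that $U$ exceeds a large constant depending on $b$. Set

$$\alpha=1+\epsilon,\qquad\pi=\frac h{h+\alpha b},\qquad n=\left\lfloor\frac{bh\ln U}{8\epsilon^2}\right\rfloor .$$

Draw independent Bernoulli$(\pi)$ variables $Y_t$, and simulate the algorithm with sales $q_tY_t$. Put $\psi_t=bY_t-\alpha h(1-Y_t)$. Declare an episode a shock if its sum of $\psi_t$ is at least $\epsilon bn/8$.

Set $d_t=Y_t$ in shocks and $d_t=q_tY_t$ in other episodes. Both choices reproduce the simulated sales. Each outcome therefore defines a fixed demand sequence on which the algorithm places the simulated orders.

The variables $X_t=q_t[h(1-Y_t)-\alpha bY_t]$ are martingale differences. The excess of period $t$ equals $X_t$ outside shocks and is at least $X_t+\psi_t$ inside them. The construction ends at a bounded stopping time. By (10), the expected excess is at least

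$$\epsilon bnj/16=\Omega\big((k/\epsilon)\ln U\big),$$

provided that the shock probability $p$ is at least $j/W$.

To verify this condition, replace $\pi$ by $\pi'=\alpha h/(1+\epsilon h)+\epsilon b/4<1$. Under $\pi'$, each $\psi_t$ has mean at least $\epsilon b/4$ and variance at most $1$. For large $U$ we have $\epsilon^2n\ge128/b^2$, so Chebyshev's inequality gives a shock probability of at least $1/2$ under $\pi'$.

Moreover, $|\pi'-\pi|\le\epsilon$ and $\pi(1-\pi)\ge bh/2$. The Bernoulli relative entropy therefore satisfies

$$\mathrm{KL}(\pi'\Vert\pi)\le\frac{(\pi'-\pi)^2}{\pi(1-\pi)}\le\frac{2\epsilon^2}{bh}.$$

The data-processing inequality gives $\frac12\ln(1/p)-\ln2\le2\epsilon^2n/(bh)$. Hence, for large $U$,

$$p\ge\tfrac14U^{-1/2}\ge\frac{\ln U}{U}\ge\frac jW .$$

#### D.5. The deterministic upper bound

Keep $\theta$, and redefine

$$\delta=\frac k{\epsilon^2T}\le1,\qquad\eta=\frac{\theta bh}8,\qquad H=\left\lceil\frac{\ln(1+1/\delta)}\eta\right\rceil,\qquad N=\lceil H/\theta\rceil .$$

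Keep the blocks, the centers, and the lower ladder. Replace the cells and the upper ladder by one number $\bar a_t=a_t+\delta$, which starts each block at $\delta$. Order $q_t=r_t+a_t$. Sales reveal $\zeta_t=\mathbf 1\{e_t\ge a_t\}-h$. Let $\bar a_{t+1}$ be $\bar a_te^{\eta\zeta_t}$, clipped to $[\delta,1-c+\delta]$.

Put $\Phi(v,a)=v\ln(v/a)-v+a\ge0$ and $\bar u_t=u_t^++\delta$. Clipping does not increase $\Phi(\bar u_t,\cdot)$. By convexity of $\ell$ and the inequality $e^v\le1+v+v^2$ for $|v|\le1$,

$$\ell(a_t,e_t)-\ell(u_t^+,e_t)\le\zeta_t(u_t^+-a_t)\le\frac{\Phi(\bar u_t,\bar a_t)-\Phi(\bar u_t,\bar a_{t+1})}\eta+\eta\bar a_t. \tag{12}$$

On the clipping interval, $\Phi(\cdot,a)$ vanishes at $a$ and is $\ln(1+1/\delta)$-Lipschitz. Summed over an interval $J$ with first period $s$, the first term on the right of (12) is therefore at most

$$H\Big(|u_s^+-a_s|+\sum_{t:\,t,t+1\in J}|u^+_{t+1}-u^+_t|\Big).$$

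This is within the charges allowed for the upper ladder in Appendix B.

Next, sum the second inequality of (12) over the whole block, with benchmark $u_t^+=0$. Since $-\zeta_ta_t\ge h\bar a_t-e_t-\delta$, we obtain

$$(h-\eta)\sum_B\bar a_t\le\sum_B(e_t+\delta).$$

With (9) and $\eta\le h/2$, this gives $\eta\sum_B\bar a_t\le(\theta/2)\sum_B(|d_t-c|+\delta)$. The lower ladder's variation has coefficient $2/H\le\theta/2$.

Using (6) with $z_t=0$, we conclude that (3) holds for this deterministic algorithm. Appendix C then gives (2), so

$$A_{\rm det}\le333kH+\frac k\epsilon=O\left(\frac k\epsilon\ln\Big(1+\frac{\epsilon^2T}k\Big)\right).\qquad∎$$
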